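# TPDA: A Truthful Double Auction for Mobile Crowd Sensing with Differentially Private Prices and Order-Optimal Loss against Uniform Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPDA scheme of Jin, Li, Guo and Yang sets differentially private prices in a two-sided crowd sensing market with task bundles and travel budgets. It is only approximately truthful, and for $\epsilon\le 6$ the additive term in its revenue bound is at least the total number $K$ of tasks. We give a scheme for the same market that is exactly truthful, individually rational and budget-balanced, with $\epsilon$-differentially private prices. Let $w$ be a public bound on the size of a request and on the effect that the parties to one trade can have on the tradable volume. With exact winner determination, the scheme earns in expectation the optimal uniform-price revenue minus $O(\sqrt{wK}+\frac w\epsilon\ln(e+\epsilon K/w))$. A matching worst-case lower bound holds even for personalized prices and truthfulness in expectation. Exact winner determination is NP-hard, so we also give polynomial-time versions in which the benchmark is scaled by an explicit factor. As in DPDA, privacy covers the prices and not the task assignment.**

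## I. Introduction

A mobile crowd sensing (MCS) platform buys measurements from workers and sells them to requestors. A requestor may need several workers, and a worker can serve only the sites that fit on a short route. Values and costs are private. The platform therefore needs an auction that elicits them honestly without exposing them through its prices.

Jin, Li, Guo and Yang [1] proposed DPDA for this purpose. It draws a per-task charge and a per-task payment from a finite set $\Gamma$ by the exponential mechanism [2]. Their main result, Theorem 7, bounds the platform revenue $PR$:

$$E[PR]\ge \frac{GR}{K}\,OPT-\frac{6K}{\epsilon}\ln\Big(e+\frac{\epsilon\, OPT\,|\Gamma|^2}{2K}\Big).\tag{1}$$

Here $OPT\le K$ is the optimal revenue, and $GR$ is the best revenue of their greedy assignment over all price pairs. The first term is at most $OPT^*$, the optimal revenue under uniform pricing. The right side of (1) is never positive for $\epsilon\le6$. Moreover, DPDA is shown to be only $\epsilon q$-truthful, where $q$ is the largest size of a player's task set, and every individually rational auction has that property when $\epsilon\ge1$. No value of $\epsilon$ makes both guarantees informative.

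When single players have little influence, a routine recalibration of the exponential mechanism reduces the additive term, but truthfulness remains approximate. Random sampling, the usual route to exact truthfulness, does not apply directly: splitting the players can separate a requestor from the only workers able to serve it.

We develop a truthful private double auction (TPDA) and determine the order of the revenue that such an auction must give up. Let $w$ be the influence parameter of Definition 1, for which $\min\{K,q^3\}$ is always a valid choice, and put

$$\Lambda=\min\Big\{K,\ \sqrt{wK}+\frac w\epsilon\ln\Big(e+\frac{\epsilon K}{w}\Big)\Big\}.$$

Our contributions are the following.

- TPDA has $\epsilon$-differentially private prices. For every realization of its randomness, it is truthful in bids and asks, individually rational and budget-balanced.
- With exact winner determination, $E[PR]\ge OPT^*-O(\Lambda)$. The loss depends neither on $|\Gamma|$ nor on the number of workers. For fixed $q$ and $\epsilon$ it is $O(\sqrt K)$.
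- Whenever $w$ divides $K$, there is a market in which every truthful, individually rational auction with $\epsilon$-differentially private prices loses $\Omega(\Lambda)$.
- In polynomial time, the same guarantees hold against $\alpha\, OPT^*$, with explicit values of $w$. We obtain $\alpha=1$ for unit matching markets, $\alpha$ arbitrarily close to $1$ for planar markets of bounded task density, $\alpha=1/4$ when each trade uses one worker, and $\alpha=1/q^2$ in general.

Section II discusses earlier work and Section III sets up the model. Section IV presents TPDA, and Section V analyzes it. Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

Differentially private MCS auctions were first studied in one-sided markets [3], [4]. Among double auctions, DPDA [1] and the spectrum auction of Chen et al. [5] select prices by the exponential mechanism and are approximately truthful. Diana et al. [6] obtain nearly optimal volume in call auctions for one good under joint differential privacy. Their privacy notion is stronger than ours, but their mechanisms are approximately truthful and leave the platform with inventory. Di Gregorio et al. [7] privately learn bilateral trade mechanisms from samples of a smooth distribution.

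Privacy has been combined with exact truthfulness for welfare maximization [8] and for revenue under known priors [9]. Nissim et al. [10] obtain it by mixing the exponential mechanism with a mechanism that punishes misreports. Without privacy, random sampling gives small additive revenue loss under unlimited supply [11], and Deshmukh et al. [12] give competitive double auctions for identical goods. We know of no earlier tight additive bound for exactly truthful two-sided markets with matching or routing constraints.

Our design borrows several ideas. Randomly shifted rounding is the consensus technique of Goldberg and Hartline [13]. Rejecting players who can move the outcome is the cross-checking idea of Ha and Hartline [14], who obtain a constant-factor approximation in one-sided downward-closed permutation environments. A recent preprint applies such checks to buyer–seller pairs in automated market makers [15]. Our tie-breaking is modeled on cost sharing [16]. We also use exponential perturbations [17], private quantiles [18], and chaining, which has appeared in online pricing [19]. The step specific to this paper is to control the workers by tie-breaking and the requestors by multiscale noise over private quantiles. This keeps logarithms out of the term $\sqrt{wK}$.

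The lower bound uses the standard equal-revenue argument [20], together with a packing argument [21] over product distributions as in [22].

## III. System Model and Problem Statement

We use the market of [1], with requestors $R_1,\dots,R_N$ and workers $W_1,\dots,W_M$ in a metric space.

- Requestor $R_i$ needs every task of a nonempty set $T_i$ at location $L_i$. It has per-task value $v_i$ and bids $b_i$. The sets $T_i$ are disjoint, and $K=\sum_i|T_i|$.
- Worker $W_j$ starts at $l_j$, has travel budget $D_j$, and is willing to perform the tasks in $\tau_j$. It has per-task cost $c_j$ and asks $s_j$.
- The platform publishes per-task charges $a_i$ and payments $p_j$, and assigns tasks. Only winners pay or are paid.

Values, costs, bids and asks lie in $(0,1]$, as does the finite price set $\Gamma$. We write $q=\max_{i,j}\{|T_i|,|\tau_j|\}$.

### A. Problem Formulation

A *contract* for $R_i$ gives each task of $T_i$ to a willing worker who can reach $L_i$. Its *parties* are $R_i$ and these workers. An *assignment* is a set of contracts for distinct requestors in which each worker can visit all its sites within its budget. By the triangle inequality, every subset of an assignment is an assignment.

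For a set $S$ of players, let $\Delta(S)$ be the largest number of tasks in an assignment whose parties lie in $S$. A requestor *accepts* the pair $P=(a,p)$ if $b_i\ge a$, and a worker accepts it if $s_j\le p$. Let $S(P)$ be the set of players who accept $P$. The optimal uniform-price revenue is

$$OPT^*=\max_{(a,p)\in\Gamma^2,\ a\ge p}(a-p)\,\Delta(S(a,p)).$$

**Definition 1. *Influence.*** *A function $f$ on sets of players has influence $w$ if $\max_i|T_i|\le w\le K$ and*
$$f(S)\le f(S\cup C)\le f(S)+w$$
*for every $S$ and every $C$ that is a single player or the set of parties of a contract. The market has influence $w$ if $\Delta$ does.*

Every market has influence $\min\{K,q^3\}$. Indeed, a contract has at most $q$ workers. Together they are willing to work for at most $q^2$ requestors, including the contract's own. Deleting all contracts with a party in $C$ therefore removes at most $q^3$ tasks.

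### B. Objectives and Assumptions

As in [1], the platform is trusted, and only bids and asks are strategic and protected. All other data are treated as public.

**Definition 2. *Differential Privacy.*** *An auction is $\epsilon$-differentially private if changing one bid or ask changes the probability of every event about the published prices by a factor of at most $e^\epsilon$.*

This is the notion used in [1]. It does not cover the assignment, and a trade does reveal that its parties accepted the prices.

A winning requestor has utility $|T_i|(v_i-a_i)$. A worker has utility $p_j-c_j$ for each task performed, and losers have utility zero.

**Definition 3. *Truthfulness.*** *An auction is universally truthful if an honest report maximizes each player's utility, for all reports of the others and all realizations of the randomness. It is truthful in expectation if an honest report always maximizes expected utility.*

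**Definition 4. *Individual Rationality and Budget Balance.*** *An auction is individually rational if an honest player's utility is never negative. It is budget-balanced if $PR$, the charges collected minus the payments made, is never negative.*

## IV. TPDA Scheme Design

TPDA has three procedures: winner determination, pricing and confirmation.

### A. Winner Determination

**Definition 5.** *An assignment rule of influence $w$ and quality $\alpha$ is a pair $(f,A)$, built from public data, with two properties. The function $f$ has influence $w$ and satisfies $f\ge\alpha\Delta$. For each $S$, $A(S)$ is an assignment with parties in $S$ and at least $f(S)$ tasks.*

The *exact rule* takes $f=\Delta$ and a fixed optimal assignment for each $S$, so it has $\alpha=1$. Theorem 4 gives efficient rules.

Fix a rule and $\epsilon>0$. Let $m$ be the largest positive integer with

$$m\le\sqrt{K/w}\qquad\text{and}\qquad 21\,m\ln m\le\epsilon K/w.\tag{2}$$

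If $m=1$, TPDA publishes a fixed pair and makes no trade. Otherwise let $h=K/m$, and let $B=2^H$ be the least power of two that is at least $1+2\ln m$. Then $4\le B\le7\ln m$.

Divide $(0,1]$ into $m$ intervals of equal length. In each interval that meets $\Gamma$, take the smallest element of $\Gamma$ as a candidate charge and the largest as a candidate payment. Denote the candidate charges by $a^{(1)}<\dots<a^{(m')}$. Let $\mathcal P$ be the set of all pairs of a candidate charge and a candidate payment, so $|\mathcal P|\le m^2$. For a set $C$ of players and $P=(a,p)\in\mathcal P$, define

$$F_C(P)=\max\{a-p,0\}\,f(S(P)\cup C),\qquad F=F_\emptyset .$$

Thus $F_C$ scores the prices as if the players in $C$ accepted every pair. It does not depend on their reports.

### B. Pricing

All random variables below are independent and are drawn once, before the reports are read.

*Cuts.* Put $G_0=0$, $G_{m'+1}=K$, and $G_g=\sum_{i:\,b_i<a^{(g)}}|T_i|$ for $1\le g\le m'$. Let the $\zeta_{r,g}$ be exponential variables with mean $\nu=h\sqrt m$. For $r=1,\dots,B-1$, set

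$$g_r=\arg\max_{0\le g\le m'}\Big\{\zeta_{r,g}-\operatorname{dist}\big(rK/B,\,[G_g,G_{g+1}]\big)\Big\},\tag{3}$$

with ties going to the smallest index. The cut $g$ separates the charges of index at most $g$ from the others.

*Blocks.* For $0\le\ell\le H$, the cuts $g_r$ with $r$ divisible by $2^{H-\ell}$ partition $\mathcal P$, according to the charge, into at most $2^\ell$ *blocks of level $\ell$*. The blocks of level $H+1$ are the single pairs. These partitions are nested.

*Noise.* Each block of level $\ell\ge1$ receives its own exponential variable of mean $\mu_\ell$, where

$$\mu_\ell=h\,2^{-\ell/2}\quad(1\le\ell\le H),\qquad \mu_{H+1}=h/B.$$

For $\ell\le H$, we draw $2^\ell$ variables in advance and give them to the blocks in order of increasing charge. Let $Z(P)$ be the sum of the variables of the blocks that contain $P$.

*Selection.* Order $\mathcal P$ by decreasing payment, and then by increasing charge. Let $U$ be uniform on $[0,h)$. For $\Phi:\mathcal P\to\mathbb R$, let $\operatorname{Sel}(\Phi)$ be the first pair in this order that maximizes

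$$\big\lfloor(\Phi(P)+Z(P)+U)/h\big\rfloor.\tag{4}$$

### C. Confirmation

A tentative contract is executed only if it passes two tests, both of which reuse the same random variables.

**Algorithm 1** TPDA

1. Compute the cuts by (3).
2. Publish $P=(a,p)=\operatorname{Sel}(F)$. If $a<p$, stop without trade.
3. For each contract in $A(S(P))$, with requestor $R_i$ and set of parties $C$, check:
   - (T1) with the other bids fixed, every possible bid of $R_i$ gives the same cuts;
   - (T2) $\operatorname{Sel}(F_C)=P$.
4. Execute the contracts that pass both tests, at charge $a$ and payment $p$ per task. Cancel the others.

The executed contracts form a subset of an assignment, so the outcome is always feasible.

## V. Analysis

When $m=1$, privacy and the economic properties are immediate. We assume $m\ge2$ until Theorem 5. Two lemmas prepare the privacy proof.

**Lemma 1.** *Fix the cuts, and let $\Phi,\Phi':\mathcal P\to\mathbb R$.*

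*(a) If $\operatorname{Sel}(\Phi')=P$, $\Phi\le\Phi'$ and $\Phi(P)=\Phi'(P)$, then $\operatorname{Sel}(\Phi)=P$.*

*(b) Let $P$ lie in a block $X$ of level $\ell\ge1$. If $\Phi'(Q)-\Phi'(P)\le\Phi(Q)-\Phi(P)+w\mathbf 1[Q\notin X]$ for all $Q$, then*
$$\Pr[\operatorname{Sel}(\Phi')=P]\ge e^{-w/\mu_\ell}\Pr[\operatorname{Sel}(\Phi)=P].$$

*Proof:* For (a), passing from $\Phi'$ to $\Phi$ preserves the value (4) at $P$ and raises it nowhere.

For (b), adding a constant $t$ to a score has the same effect as replacing $U$ by $(U+t)\bmod h$, so it preserves the law of the selection. We may thus assume $\Phi'(P)=\Phi(P)-w$. Then $\Phi'\le\Phi-w\mathbf 1_X$, with equality at $P$, and (a) gives

$$\Pr[\operatorname{Sel}(\Phi')=P]\ge\Pr[\operatorname{Sel}(\Phi-w\mathbf 1_X)=P].$$

The variable of $X$ exceeds $w$ with probability $e^{-w/\mu_\ell}$. Given this event, its excess over $w$ has the original exponential law. Hence $\operatorname{Sel}(\Phi-w\mathbf 1_X)$ has, conditionally, the unconditional law of $\operatorname{Sel}(\Phi)$. ■

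Call the cuts *firm* if every maximum in (3) is attained with a margin greater than $2w$. Changing one bid moves each $G_g$, and hence each distance in (3), by at most $w$. Asks do not enter (3). Firm cuts therefore survive any change of one report. Let $\zeta^*=\max_{r,g}\zeta_{r,g}$.

**Lemma 2.** *(a) For every vector $\boldsymbol g$,*
$$\Pr[\text{the cuts equal }\boldsymbol g\text{ and are firm}]\ge e^{-2Bw/\nu}\Pr[\text{the cuts equal }\boldsymbol g].$$
*(b) If the charges $a^{(x)}<a^{(y)}$ occur in one block of level $\ell\le H$, then $G_y-G_x\le K2^{-\ell}+2\zeta^*$.*

*Proof:* (a) Condition on $\zeta_{r,g_r}>2w$ for all $r$, an event of probability at least $e^{-2Bw/\nu}$. After subtracting $2w$ from these variables, all variables have their original law. If the reduced variables select $\boldsymbol g$, then almost surely the actual ones select it firmly.

(b) For each $r$, some distance in (3) is zero, so the distance at $g_r$ is at most $\zeta^*$. If the claim fails, some multiple $t$ of $K2^{-\ell}$ satisfies $G_x+\zeta^*<t<G_y-\zeta^*$. Write $t=rK/B$. Then $0<r<B$, and $g_r$ is a cut of level $\ell$. We have

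$$G_{g_r}\le t+\zeta^*<G_y,\qquad G_{g_r+1}\ge t-\zeta^*>G_x.$$

Hence $x\le g_r<y$. This cut separates the two charges, a contradiction. ■

**Theorem 1.** *TPDA is $\epsilon$-differentially private.*

*Proof:* Take two profiles that differ in one report, with scores $F$ and $F'$. By Lemma 2(a), every vector of cuts is at least $e^{-2Bw/\nu}$ times as likely under the second profile as under the first.

The sets of pairs accepted by the two reports are nested. Hence $F'-F$ takes all its values in $[0,w]$ or all in $[-w,0]$. Given the cuts, Lemma 1(b) applies to every $P$ with $X=\{P\}$, and gives a factor $e^{-Bw/h}$. Summing over the cuts, the privacy loss is at most

$$\frac{2Bw}{h\sqrt m}+\frac{Bw}{h}\le\frac{3Bwm}{K}\le\frac{21\,wm\ln m}{K}\le\epsilon.\qquad■$$

Truthfulness follows because each player faces a take-it-or-leave-it offer.

**Lemma 3.** *Fix the randomness, a player $k$, and the other reports. There are a pair $P^k$ and a set of contracts, both independent of $k$'s report, such that the following holds. If the report accepts $P^k$, then $k$ takes part in exactly these contracts, at the prices $P^k$. Otherwise $k$ does not trade.*

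*Proof:* If the cuts depend on $k$'s report, then $k$ is a requestor who fails (T1) with every bid, and we take the empty set. Otherwise $\operatorname{Sel}$ is the same map for all of $k$'s reports. Put $P^k=\operatorname{Sel}(F_{\{k\}})$, which is independent of the report.

Suppose the report accepts $P^k$. Then $F\le F_{\{k\}}$ with equality at $P^k$, so $P^k$ is published, by Lemma 1(a). The set $S(P^k)$, and hence the tentative assignment, is the same for all accepting reports. Consider a tentative contract with parties $C\ni k$. Test (T2) does not depend on $k$'s report, because $F_C$ does not. Test (T1) depends neither on asks nor on the actual bid of the contract's requestor. Thus all accepting reports give $k$ the same contracts.

Conversely, suppose $k$ trades at a pair $P$ in a contract with parties $C$. Then $F_{\{k\}}\le F_C$, with equality at $P$ because $C\subseteq S(P)$. Test (T2) and Lemma 1(a) give $P^k=P$. So the report accepts $P^k$. ■

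**Theorem 2.** *TPDA is universally truthful.*

*Proof:* By Lemma 3, a report decides only whether the player trades a fixed number of tasks at a fixed per-task price. The honest report accepts exactly when the utility per task is nonnegative. ■

**Theorem 3.** *TPDA is individually rational and budget-balanced.*

*Proof:* All parties of an executed contract accept $(a,p)$, and trade occurs only if $a\ge p$. ■

We next consider computation, counting real arithmetic and exact sampling at unit cost. Computing $\Delta$ includes the NP-hard orienteering problem [1], which is why we allow $\alpha<1$.

**Theorem 4.** *TPDA uses at most $(N+1)K$ evaluations of $f$, one evaluation of $A$, and polynomially many other operations. Polynomial-time rules exist in the following cases, where $w$ is replaced by $K$ if it exceeds $K$.*

*(a) Every requestor has one task and no worker can complete two. Then $\alpha=1$ and $w=2$.*

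*(b) The space is the Euclidean plane, all $D_j\le D$, and every closed axis-parallel square of side $D$ contains at most $\lambda$ tasks. Then $\alpha=1-4/k$ and $w=16\lambda$, for fixed $\lambda$ and any fixed integer $k>4$.*

*(c) Every contract has one worker, and a known $\bar q$ bounds both $|T_i|$ and the number of tasks a worker can complete within its budget. Then $\alpha=1/4$ and $w=\bar q$.*

*(d) The market is arbitrary. Then $\alpha=1/q^2$ and $w=q$.*

*Proof:* At most $N+1$ scores are evaluated, each on $|\mathcal P|\le m^2\le K$ pairs. A bid enters (3) only through its position among the candidate charges, so (T1) needs at most $m+1$ trials per requestor.

(a) Here $\Delta$ is the size of a maximum bipartite matching. Adding two vertices raises it by at most two.

(b) We use the shifting method [23]. Consider the $k$ grids of half-open cells of side $kD$, shifted by $(tD,tD)$ for $0\le t<k$. For each grid, find a largest assignment in $S$ in which the parties of each contract are located in one cell. Let $A(S)$ be the best of these and $f(S)$ its number of tasks.

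The cells can be solved separately. Each has at most $\lambda k^2$ tasks, so dynamic programming over workers and subsets of tasks takes time $2^{O(\lambda k^2)}$ times a polynomial. The parties of a contract lie within distance $D$ of its site, so at most four grids separate them. Averaging gives $f\ge(1-4/k)\Delta$.

The function $f$ is monotone. For $C$ as in Definition 1, all contracts with a party in $C$ have their sites in one disc of radius $2D$. Deleting them from an assignment removes at most $16\lambda$ tasks.

(c) Friggstad and Swamy [24, Theorem 3.1] give a polynomial-size linear relaxation of rooted orienteering whose constraints do not depend on the rewards. For any nonnegative rewards, they find in polynomial time a feasible route that collects at least a third of the relaxation's optimum.

Apply this to $W_j$ and the sites with $T_i\subseteq\tau_j$. Let $\mathcal Q_j$ be the set of nonnegative vectors dominated by a fractional visit vector of the relaxation, with zero entries for other sites. If $W_j$ reaches no such site, let $\mathcal Q_j=\{0\}$. Define $4f(S)$ as the maximum of $\sum_{i,j}|T_i|z_{ij}$ subject to

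$$z_{\cdot j}\in\mathcal Q_j,\qquad \sum_jz_{ij}\le1,\qquad\sum_i|T_i|z_{ij}\le\bar q,$$

and $z_{ij}=0$ unless $R_i,W_j\in S$. This maximum is monotone in $S$ and at least $\Delta(S)$. Setting one player's variables to zero loses at most $\bar q$. A contract has two parties, so $f$ has influence $\bar q$.

To compute $A(S)$, process the workers of $S$ in turn, as in [25]. Give each the route found for rewards $|T_i|$ on the requestors of $S$ not yet served. Let $z$ be optimal and let $I$ index the requestors served at the end. Worker $W_j$ receives at least $\frac13\sum_{i\notin I}|T_i|z_{ij}$ tasks. Summing over $j$, the terms with $i\notin I$ contribute at most $3\sum_{i\in I}|T_i|$ to the objective. The other terms contribute at most $\sum_{i\in I}|T_i|$. Hence $\sum_{i\in I}|T_i|\ge f(S)$.

(d) Let $q^2f(S)$ be the total number of tasks of the requestors that have some contract with all parties in $S$. Then $f\ge\Delta/q^2$, and the count following Definition 1 shows that $f$ has influence $q$. Repeatedly pick a remaining such requestor $R_i$ and one such contract, and discard all requestors with a task that one of its workers is willing to perform. No worker is used twice. Each step serves $|T_i|$ tasks and discards at most $q^2|T_i|$, including its own. So at least $f(S)$ tasks are served. ■

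The main step in the revenue analysis is to bound the cancellations. We use the fact that the maximum of $n$ independent exponential variables of mean $\mu$ has expectation at most $\mu(1+\ln n)$.

**Lemma 4.** *The expected number of tasks in cancelled contracts is at most $7wm+9B^2w\sqrt m$.*

*Proof:* Let $P=(a,p)=\operatorname{Sel}(F)$, and let $X_\ell(P)$ be its block of level $\ell$. Put $Y=\max_Q(F(Q)+Z(Q))+U$. Define the following events.

- $\mathcal U$: the cuts are not firm. By Lemma 2(a), $\Pr[\mathcal U]\le2Bw/\nu$.
- $\mathcal V$: $\lfloor(Y+w)/h\rfloor>\lfloor Y/h\rfloor$. Since $Y$ is uniform modulo $h$, $\Pr[\mathcal V]\le w/h$.
- $\mathcal E_\ell$, for $1\le\ell\le H+1$: $\operatorname{Sel}(F+w\mathbf 1_{\mathcal P\setminus X_\ell(P)})\ne P$.

Condition on all the variables $\zeta$. By Lemma 1(a), $\operatorname{Sel}(F+w\mathbf 1_{\mathcal P\setminus X_\ell(Q)})=Q$ implies $\operatorname{Sel}(F)=Q$. Lemma 1(b) then gives

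$$1-\Pr[\mathcal E_\ell\mid\zeta]=\sum_Q\Pr\big[\operatorname{Sel}(F+w\mathbf 1_{\mathcal P\setminus X_\ell(Q)})=Q\,\big|\,\zeta\big]\ge e^{-w/\mu_\ell}.$$

Thus $\Pr[\mathcal E_\ell\mid\zeta]\le w/\mu_\ell$.

Suppose that neither $\mathcal U$ nor $\mathcal V$ occurs, and that the contract of $R_i$, with parties $C$, is cancelled. It passes (T1), so $Q=(a',p')=\operatorname{Sel}(F_C)$ differs from $P$.

We have $F\le F_C\le F+w$ and $F_C(P)=F(P)$. Since $\mathcal V$ does not occur, $P$ still maximizes (4) under $F_C$. Therefore $Q$ precedes $P$ in the tie-breaking order, which means $p'\ge p$. So every worker in $C$ accepts $Q$. If $R_i$ accepted $Q$ too, then $F_C(Q)=F(Q)$, and Lemma 1(a) would give $\operatorname{Sel}(F)=Q$. We conclude that

$$a\le b_i<a'.\tag{5}$$

Let $\ell\ge1$ be the first level that separates $P$ from $Q$. The score $F+w\mathbf 1_{\mathcal P\setminus X_\ell(P)}$ equals $F_C$ at $P$ and is at least $F_C$ at $Q$. Hence $Q$ beats $P$ under this score, and $\mathcal E_\ell$ occurs. Also $Q\in X_{\ell-1}(P)$. By (5), $b_i$ is at least $a$ and is below the largest charge in $X_{\ell-1}(P)$. By Lemma 2(b), all requestors with such bids together have at most $K2^{1-\ell}+2\zeta^*$ tasks.

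The number of cancelled tasks is therefore at most

$$K\mathbf 1_{\mathcal U\cup\mathcal V}+\sum_{\ell=1}^{H+1}\mathbf 1_{\mathcal E_\ell}\big(K2^{1-\ell}+2\zeta^*\big).$$

The first term has expectation at most $2Bw\sqrt m+wm$. Next,

$$\sum_{\ell=1}^{H+1}\frac{w}{\mu_\ell}K2^{1-\ell}\le wm\Big(1+\sum_{\ell\ge1}2^{1-\ell/2}\Big)\le6wm.$$

Finally, $\sum_\ell1/\mu_\ell\le2B/h$ and $E[\zeta^*]\le\nu(1+\ln(B(m+1)))\le2B\nu$. So the terms with $\zeta^*$ contribute at most $8B^2w\sqrt m$. Adding the three bounds proves the lemma. ■

**Theorem 5.** *With any assignment rule of influence $w$ and quality $\alpha$, for every $\epsilon>0$ and every profile,*
$$E[PR]\ge\alpha\,OPT^*-O(\Lambda),$$
*where the implied constant is absolute. For $m\ge2$, more precisely,*
$$E[PR]\ge\alpha\,OPT^*-\frac{13K}{m}-7wm-9B^2w\sqrt m.\tag{6}$$

*Proof:* Let $m\ge2$. Take a pair that attains $OPT^*$. Round its charge down and its payment up to the candidates of their intervals. Every accepting player still accepts, and the margin falls by at most $2/m$. Since $f$ is monotone and $\alpha\Delta\le f\le K$, we get $\max F\ge\alpha\,OPT^*-2h$.

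Because $Z\ge0$, the pair $P$ selected by (4) satisfies $F(P)\ge\max F-h-\max Z$. Bounding the levels separately,

$$E[\max Z]\le h\sum_{\ell\ge1}2^{-\ell/2}(1+\ell\ln2)+\frac hB(1+2\ln m)\le9h+h.$$

Hence $E[F(P)]\ge\alpha\,OPT^*-13h$. The tentative assignment earns at least $F(P)$, and each cancelled task costs at most $1$. Lemma 4 now gives (6).

By (2), $wm\le\sqrt{wK}$. Also $B^2\sqrt m=O(m)$, so the last two terms of (6) are $O(\sqrt{wK})$. When $m=1$, the loss is at most $K=K/m$. It remains to bound $K/m$ for all $m\ge1$.

Put $x=\epsilon K/w$. The integer $m+1$ violates a condition in (2). If it violates the first, then $K/m\le2K/(m+1)\le2\sqrt{wK}$. Otherwise $21(m+1)\ln(m+1)>x$. Condition (2) implies $m+1\le e+x$, and so

$$\frac Km\le\frac{2K}{m+1}\le\frac{42\,w}{\epsilon}\ln(e+x).$$

Finally, the loss never exceeds $K$, because $PR\ge0$. ■

For the exact rule, $OPT^*\ge GR\ge(GR/K)\,OPT$. Theorem 5 therefore gives the leading term of (1), or a larger one, with additive loss $O(\Lambda)$ and exact truthfulness. Once $\epsilon\ge\sqrt{w/K}\,\ln(e+K/w)$, we have $\Lambda=O(\sqrt{wK})$, and privacy no longer affects the order of the loss.

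## VI. Evaluation

We evaluate TPDA analytically, against the best possible worst-case guarantee. We report no simulations, and the constants in (6) are not optimized.

Consider $n$ requestor–worker pairs. Requestor $R_i$ has $w$ tasks, and $W_i$ is located at $L_i$ with $\tau_i=T_i$. This market has $K=wn$ tasks and influence $w$. Let all costs be $1/2$. Write the values as $v_i=(1+u_i)/2$ and the charges as $a_i=(1+\pi_i)/2$. Let $\Gamma$ consist of $1/2$ and the finitely many values used below. The auction may use arbitrary personalized prices.

We measure revenue in units of $w/2$. In an individually rational auction, pair $i$ trades only if $\pi_i\le u_i$, and it then yields at most $\pi_i$.

### A. Platform Revenue under Truthfulness

**Lemma 5.** *Every individually rational auction that is truthful in expectation has $OPT^*-E[PR]\ge\sqrt n/7$ units on some profile.*

*Proof:* Draw the $u_i$ independently and uniformly from $\{1/2,1\}$. Fix $i$ and the other values. When $u_i=u$, let $x_u$ be the probability that $R_i$ wins, and let $y_u=E[\pi_i\mathbf 1[R_i\text{ wins}]]$. Individual rationality gives $x_{1/2}\ge2y_{1/2}$. Truthfulness gives

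$$x_1-y_1\ge x_{1/2}-y_{1/2}\ge y_{1/2}.$$

Thus $y_1+y_{1/2}\le1$, and the expected revenue is at most $n/2$.

Let $\Sigma$ be the number of high values minus the number of low values. Then $OPT^*\ge n/2+\max\{\Sigma,0\}/2$, so the expected loss is at least $E|\Sigma|/4$. By Hölder's inequality, $E|\Sigma|\ge(E\Sigma^2)^{3/2}/(E\Sigma^4)^{1/2}\ge\sqrt{n/3}$. Some profile has at least the average loss. ■

### B. Privacy Protection

**Lemma 6.** *Let $\epsilon\le n^{-1/3}/64$. Every individually rational, $\epsilon$-differentially private auction loses $\Omega(\min\{n,\ \epsilon^{-1}\ln(e+\epsilon n)\})$ units on some profile.*

*Proof:* Put $x=\epsilon n$ and

$$J=\max\{4,\lfloor\sqrt x/16\rfloor\},\qquad\beta=\min\Big\{\frac1{2J},\frac{\ln(J/2)}{2x}\Big\},\qquad\theta_t=\frac{1-J\beta}{1-(J-t)\beta}\quad(0\le t\le J).$$

Then $16\epsilon J\le1$ and $1=\theta_0>\dots>\theta_J\ge1/2$. Let $\mathcal D$ put mass $1-J\beta$ on $\theta_0$ and mass $\beta$ on every other $\theta_t$. For $0\le r<J$, obtain $\mathcal D_r$ by moving the mass of $\theta_{r+1}$ to $\theta_r$. For $u\sim\mathcal D_r$,

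$$\theta_t\Pr[u\ge\theta_t]=\theta_J+\beta\theta_r\mathbf 1[t=r].\tag{7}$$

If the $u_i$ are drawn independently from $\mathcal D_r$, it follows that $E[OPT^*]\ge n(\theta_J+\beta\theta_r)$.

Fix $i$. Let $\bar\pi_i$ be the least $\theta_t$ with $\theta_t\ge\pi_i$, or $1$ if there is none. Pair $i$ yields at most $\bar\pi_i\mathbf 1[u_i\ge\bar\pi_i]$. Let $\sigma_r(t)$ be the probability that $\bar\pi_i=\theta_t$ when $u_i=1$ and the other values are drawn from $\mathcal D_r$. Define $\sigma(t)$ in the same way for $\mathcal D$.

For any other value of $u_i$, privacy bounds this probability by $e^\epsilon\sigma_r(t)\le(1+2\epsilon)\sigma_r(t)$. Also $\Pr[u_i<1]\le J\beta$. By (7), the expected revenue from pair $i$ under $\mathcal D_r$ is at most

$$\theta_J+\beta\theta_r\sigma_r(r)+2\epsilon J\beta.$$

This falls short of $\theta_J+\beta\theta_r$ by at least

$$\frac\beta2\big(1-\sigma_r(r)\big)-\frac\beta8.\tag{8}$$

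To compare $\sigma_r$ with $\sigma$, change the distribution of one requestor at a time. With all other values fixed, let $\psi(u)$ be the probability that $\bar\pi_i=\theta_r$, as a function of that requestor's value. Privacy gives $\max\psi\le(1+2\epsilon)\min\psi$. Therefore

$$E_{\mathcal D_r}\psi-E_{\mathcal D}\psi=\beta\big(\psi(\theta_r)-\psi(\theta_{r+1})\big)\le2\epsilon\beta\,E_{\mathcal D}\psi.$$

Multiplying over the requestors gives $\sigma_r(r)\le e^{2\beta x}\sigma(r)\le(J/2)\sigma(r)$. Since $\sum_r\sigma(r)\le1$, the average of $\sigma_r(r)$ over $r$ is at most $1/2$.

Average (8) over $r$ and sum over $i$. Some profile then has loss at least $n\beta/8$. Finally, $1/J=\Omega(\min\{1,x^{-1/2}\})$ and $\ln(J/2)=\Omega(\ln(e+x))$. Hence $\beta=\Omega(\min\{1,\ln(e+x)/x\})$, as required. ■

**Theorem 6.** *Let $w$ and $K$ be positive integers with $w$ dividing $K$, and let $\epsilon>0$. There are a market with $K$ tasks and influence $w$, and a finite set $\Gamma$, with the following property. Every auction that is truthful in expectation, individually rational and $\epsilon$-differentially private satisfies*
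$$E[PR]\le OPT^*-\Omega(\Lambda)$$
*on some profile, where the implied constant is absolute.*

*Proof:* Take the market above with $n=K/w$. If $\epsilon\le n^{-1/3}/64$, use the larger of the bounds in Lemmas 5 and 6. Otherwise, $\epsilon^{-1}\ln(e+\epsilon n)$ decreases in $\epsilon$, so it is at most $64n^{1/3}\ln(e+n)=O(\sqrt n)$, and Lemma 5 suffices. Multiplying by the unit $w/2$ finishes the proof. ■

## VII. Conclusion

In two-sided MCS markets with $K$ tasks and influence $w$ dividing $K$, exact truthfulness and private prices together cost $\Theta(\Lambda)$ of the optimal uniform-price revenue in the worst case. TPDA attains this order with exact winner determination, by confirming each contract against its own parties. Its polynomial-time versions keep all privacy and incentive guarantees and compete with an explicit fraction of the benchmark. We have not determined the best fraction achievable in polynomial time, and protecting the assignment itself would require a different privacy model.
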